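# Exact Worst-Case Tails of Gaussian Quadratic Forms and the Optimal Distribution-Free Threshold for Kernel Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest upper tail of a Gaussian quadratic form with given mean and variance is determined at every point above the mean. The extremal law is a χ² law beyond one standard deviation, the normal law at one standard deviation, and a reflected χ² law closer to the mean. The problem is also solved under a bound on the largest eigenvalue, which gives the exact form of the Laurent–Massart inequality. These results yield the smallest distribution-free threshold for the studentized kernel independence statistic. The resulting test has asymptotic level α uniformly over all distributions and all bounded kernels, and hence over all bandwidths. For α ≤ 0.0538 the threshold comes from the χ² law with one degree of freedom. The worst-case Type I error of the Normal approximation is computed, and that of the Gamma approximation is shown to be at least as large.

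## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random pair in $\mathbb R^d\times\mathbb R^{d'}$, with law $\nu$ and marginals $\mu_1,\mu_2$. We wish to test
$$\mathcal H_0:\ \nu=\mu_1\times\mu_2$$
with a threshold that is valid whatever the marginals are.

Gretton and Györfi (2009) gave asymptotic thresholds of this kind for two statistics defined on partitions, assuming nonatomic marginals. In their experiments a kernel statistic was more powerful than either. Its limiting null law, however, is that of a quadratic form $\sum_l\gamma_lZ_l^2$ in independent standard normal variables, whose weights depend on the marginals and on the bandwidth. They asked for a distribution-free threshold for this statistic, and suggested basing it on the null variance. They also left open when the customary Gamma approximation fails.

We will see that the null mean and variance can be handled uniformly over all distributions. What remains is an extremal problem: *how often can a Gaussian quadratic form exceed its mean by $x$ standard deviations?* We solve it for every $x>0$, for weights of either sign, and with or without a bound on the largest weight. For example, if $\sum_l\gamma_l^2=1$, then
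$$\mathbf P\Big\{\sum_l\gamma_l(Z_l^2-1)>\sqrt2\,x\Big\}\le\max_{k\ge1}\mathbf P\big\{\chi_k^2>k+x\sqrt{2k}\big\},\qquad x>1. \tag{1}$$
The optimal threshold at the 5% level is therefore 2.009 standard deviations. Cantelli's inequality gives 4.36, and the inequality of Laurent and Massart (2000) gives 6.68 when the weights are unrestricted.

Three earlier results are closest to ours. Székely and Bakirov (2003) solved the analogous problem for nonnegative forms when only the mean is given, and Székely et al. (2007) used the solution to calibrate distance covariance. That threshold can exceed the mean by arbitrarily many standard deviations, as it does when the bandwidth shrinks. Shen et al. (2022) proposed comparing the studentized statistic with $\chi_1^2-1$. Their validity theorem concerns sufficiently small α, and their use of α = 0.05 for general weights rests on numerical evidence. We prove validity at 0.05 and find the level at which it ends. Hallman (2024), working on trace estimation, identified the extremal weights under Frobenius and spectral norm constraints beyond an implicitly defined point of the tail, and left the location of that point to conjecture. We obtain an explicit range, and also solve the problem outside it.

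Our proof starts from the fact that differentiating in a weight adds an exponential variable to the form. This device is used by Bock et al. (1987), Székely and Bakirov (2003), and Hallman (2024). The new ingredient is a first-order differential equation in the scale of the added variable. It holds at every stationary point, and limits the weights to two distinct values. It also makes the second variation explicit, which allows us to dispose of the two-valued case.

Kernel tests can be calibrated in other ways: by permutation (Kim et al., 2022), by estimating the whole spectrum (Zhang et al., 2018), or by a normal limit when the bandwidth shrinks (Li and Yuan, 2019). One can also change the statistic, using sample splitting (Shekhar et al., 2022) or multivariate ranks (Shi et al., 2022). Here we keep the usual unbiased statistic and find the best constant with which to compare it.

Section 2 states the extremal theorem and derives universal quantiles from it. Section 3 gives the test, proves that its threshold cannot be lowered, and treats the Normal and Gamma approximations. Numerical values are listed in Section 4. The extremal theorem is proved in Appendix A.

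## 2. Gaussian quadratic forms

We treat Gamma variables of any fixed shape $r\ge1/2$, since the proof is the same. Let $\Gamma_1,\Gamma_2,\dots$ be Gamma variables with shape $r$ and scale 1, and let $Z$ be standard normal, all independent. For $\rho\ge1$ put $\Lambda=(r\rho)^{-1/2}$, and denote by $\mathcal Q(\rho)$ the class of variables
$$Q=\sigma Z+\sum_{i\ge1}\lambda_i(\Gamma_i-r),\qquad \sigma^2+r\sum_i\lambda_i^2\le1,\qquad \lambda_i\le\Lambda . \tag{2}$$
The *weights* $\lambda_i$ may be negative. For $\rho=1$ the last constraint is vacuous.

Quadratic forms correspond to $r=1/2$. Indeed, let $N$ be a standard normal vector, and let $A\neq0$ be a symmetric matrix with no eigenvalue above $\|A\|_F/\sqrt\rho$. Then
$$\frac{N^\top AN-\operatorname{tr}A}{\sqrt2\,\|A\|_F}$$
has a law in $\mathcal Q(\rho)$. The term $\sigma Z$ accounts for limits of such laws. The shape $r=j/2$ corresponds to averaging $j$ independent copies of the form, as in trace estimation.

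### 2.1 Extremal distributions

Székely and Bakirov (2003) showed that, among nonnegative forms with a given mean, the upper tail is maximized by a form with equal weights. To state the result for a given variance, write
$$G_k=\frac{1}{\sqrt{kr}}\sum_{i=1}^k(\Gamma_i-r),\qquad 
Q_\rho=\Lambda\sum_{i=1}^{\lfloor\rho\rfloor}(\Gamma_i-r)+\Lambda\sqrt{\rho-\lfloor\rho\rfloor}\,(\Gamma_{\lfloor\rho\rfloor+1}-r).$$
Thus $Q_k=G_k$ for integer $k$. Let $\Phi$ be the standard normal distribution function, and set
$$M_\rho(x)=\sup_{Q\in\mathcal Q(\rho)}\mathbf P\{Q>x\}.$$

**Theorem 1** *Let $r\ge1/2$, $\rho\ge1$ and $x>0$, and put $\tau=x-1/x$.*

*(i) If $x>1$, then $M_\rho(x)$ is the largest of the numbers*
$$\mathbf P\{Q_\rho>x\}\qquad\text{and}\qquad \mathbf P\{G_k>x\},\quad \rho<k\le\frac{4}{r\tau^2}.$$
*In particular, $M_\rho(x)=\mathbf P\{Q_\rho>x\}$ for $x\ge\Lambda+\sqrt{1+\Lambda^2}$.*

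*(ii) $M_\rho(1)=1-\Phi(1)$.*

*(iii) If $x<1$, then $M_\rho(x)$ is the largest of the numbers*
$$\mathbf P\{-G_k>x\},\qquad 1\le k\le\max\Big\{1,\frac4{r\tau^2}\Big\}.$$

The inequalities of Hanson and Wright (1971) and Laurent and Massart (2000) bound the upper tail of a quadratic form using its Frobenius norm and a bound on its eigenvalues. For Gaussian vectors, Theorem 1 gives the smallest bound that uses only the Frobenius norm and an upper bound on the eigenvalues.

### 2.2 Universal quantiles

From here until the appendix we take $r=1/2$, so that
$$P_k(x):=\mathbf P\{G_k>x\}=\mathbf P\{\chi^2_k>k+x\sqrt{2k}\}.$$
We assume throughout that $0<\alpha<1-\Phi(1)\approx0.1587$. Let $z_\alpha$ and $\chi^2_{k,\alpha}$ be the upper α-quantiles of $Z$ and $\chi^2_k$, and define
$$c_\alpha(\rho)=\sup_{k\ge\lfloor\rho\rfloor}\frac{\chi^2_{k,\alpha}-k}{\sqrt{2k}},\qquad c_\alpha=c_\alpha(1).$$
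By the central limit theorem, $c_\alpha(\rho)$ is finite and decreases to $z_\alpha>1$ as $\rho\to\infty$.

**Corollary 2** *Every $Q\in\mathcal Q(\rho)$ satisfies $\mathbf P\{Q>c_\alpha(\rho)\}\le\alpha$. If $\rho$ is an integer, no smaller threshold has this property.*

**Proof** We have $\mathcal Q(\rho)\subset\mathcal Q(\lfloor\rho\rfloor)$, and Theorem 1(i) gives $M_{\lfloor\rho\rfloor}(x)=\max_{k\ge\lfloor\rho\rfloor}P_k(x)$ for $x>1$. For the second claim, note that $G_k\in\mathcal Q(\rho)$ whenever $k\ge\rho$. ■

At the usual levels the threshold has a closed form.

**Corollary 3** *The equation $P_1(x)=e^{-1-x}$ has a unique root $x_*\approx1.922$ in $(1,\infty)$. For $x>1$, we have $M_1(x)=P_1(x)$ if and only if $x\ge x_*$. Consequently,*
$$c_\alpha=\frac{\chi^2_{1,\alpha}-1}{\sqrt2}\quad\text{if and only if}\quad \alpha\le\alpha_*:=e^{-1-x_*}\approx0.0538 .$$

**Proof** Put $p=k/2$. The logarithmic derivative of the density of $G_k$ is $-\beta_k$, where
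$$\beta_k(x)=\frac{1+x\sqrt p}{x+\sqrt p}.$$
The density is log-convex for $k=1$ and log-concave for $k\ge2$. Hence the hazard rate $-P_k'/P_k$ is at most $\beta_k$ in the first case and at least $\beta_k$ in the second. For $x>1$, the sign of $\beta_k(x)-1$ is that of $p-1$. Since $P_2(x)=e^{-1-x}$, it follows that on $(1,\infty)$ the ratio $P_1/P_2$ is strictly increasing, and $P_k/P_2$ is decreasing for $k\ge3$.

At $x=1.9$ the values of $P_1,\dots,P_4$ are $0.0548$, $0.0550$, $0.0537$ and $0.0524$. At $x=2$ the values of $P_1,P_2$ are $0.0504$ and $0.0498$. Thus $x_*$ exists, is unique, and lies in $(1.9,2)$. Moreover $P_2>P_1$ on $(1,x_*)$.

For $x\ge x_*$ we have $8/\tau^2<5$, so only $k\le4$ occur in Theorem 1(i). On this range $P_1\ge P_2\ge\max(P_3,P_4)$. The statement about $c_\alpha$ follows by taking quantiles. ■

The test of Shen et al. (2022) uses exactly this $\chi_1^2$ threshold. It is therefore valid for every limiting spectrum when $\alpha\le\alpha_*$, a range that only just includes the 5% level.

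## 3. Kernel-based statistic

Let $L(x,x')=\langle\phi(x),\phi(x')\rangle$ and $L'(y,y')=\langle\psi(y),\psi(y')\rangle$, where $\phi$ and $\psi$ are measurable maps into the unit balls of separable Hilbert spaces. We call such kernels *normalized*. Gaussian kernels with value 1 on the diagonal are normalized for every bandwidth.

Write $L_{ij}=L(X_i,X_j)$ and $\Delta_{ijkl}=L_{ik}-L_{il}-L_{jk}+L_{jl}$, and define $L'_{ij}$ and $\Delta'_{ijkl}$ from the $Y_i$ in the same way. Let $(n)_j=n(n-1)\cdots(n-j+1)$. The unbiased version of the kernel statistic (Gretton et al., 2008; Song et al., 2012) is
$$\begin{aligned}U_n&=\frac1{4(n)_4}\sum\Delta_{ijkl}\Delta'_{ijkl}\\
&=\frac1{(n)_2}\sum L_{ij}L'_{ij}-\frac2{(n)_3}\sum L_{ij}L'_{ik}+\frac1{(n)_4}\sum L_{ij}L'_{kl},\end{aligned}\tag{3}$$
where all sums are over distinct indices. It can be computed in $O(n^2)$ operations. Let $U_n^X\geq0$ and $U_n^Y\ge0$ be the same statistic computed from $(X,X)$ and from $(Y,Y)$, and put $\hat s_n=(U_n^XU_n^Y)^{1/2}$.

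Denote by $C_X,C_Y$ the covariance operators of $\phi(X),\psi(Y)$, and by $\hat C_X,\hat C_Y$ their empirical versions. With $\|\cdot\|$ the operator norm, set
$$s=\|C_X\|_{HS}\|C_Y\|_{HS},\qquad \rho=\frac{s^2}{\|C_X\|^2\|C_Y\|^2},\qquad \hat\rho_n=\max\Big\{1,\frac{\hat s_n^2}{\|\hat C_X\|^2\|\hat C_Y\|^2}\Big\}.$$
A ratio with zero denominator is read as 1. The norm $\|\hat C_X\|$ is the largest eigenvalue of the centered Gram matrix, divided by $n$.

### 3.1 Asymptotic α-level test

Gretton and Györfi (2009) describe different null limits for fixed and for shrinking bandwidths. The following tests cover both cases, and everything in between. Choose $\varepsilon_n>0$ with
$$\varepsilon_n\to0,\qquad n\varepsilon_n^2\to\infty,$$
for instance $\varepsilon_n^2=(\ln n)/n$. The first test rejects $\mathcal H_0$ when
$$R_n:=\frac{nU_n}{\sqrt2\,\max(\hat s_n,\varepsilon_n)}>c_\alpha . \tag{4}$$
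The second uses the largest eigenvalues to lower the threshold, and rejects when
$$R_n>c_\alpha(\hat\rho_n). \tag{5}$$

**Theorem 4** *Both tests satisfy*
$$\limsup_{n\to\infty}\ \sup\ \mathbf P\{\text{the test rejects }\mathcal H_0\}\le\alpha,$$
*where the supremum is over all dimensions, all product laws $\mu_1\times\mu_2$, and all normalized kernels. Along any sequence of such choices with $\rho\to\infty$ and $s/\varepsilon_n\to\infty$, the Type I error of (5) tends to α. For fixed characteristic kernels, both tests are consistent against every alternative.*

The reduction to a quadratic form below is Lindeberg's replacement argument. See Huang et al. (2023) for its use with kernel statistics.

**Proof** Rejection by (4) implies rejection by (5). It therefore suffices to bound the error of (5) along an arbitrary sequence of marginals and kernels, and we may pass to subsequences.

Centering the features does not change (3). After centering, the vectors $\xi_i=\phi(X_i)\otimes\psi(Y_i)$ have mean zero and norm at most 4. Their covariance is $C=C_X\otimes C_Y$, whose eigenvalues $\gamma_l$ satisfy $\sum\gamma_l\le1$ and $\sum\gamma_l^2=s^2$.

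For $i\ne j$ and $k\ne l$, we have $\mathbf E\{L_{ij}L_{kl}\}=0$ unless $\{i,j\}=\{k,l\}$, and likewise for $L'$. By independence of the two samples, the last two terms of (3) have second moment $O(s^2/n^3)$, and $\mathbf E\{U_n^2\}=O(s^2/n^2)$. Here and below the constants are absolute.

If $s/\varepsilon_n\to0$, the rejection probability tends to zero by Chebyshev's inequality. We may therefore assume that $ns^2\to\infty$. Then
$$\frac{nU_n}{\sqrt2\,s}=W_n+o_P(1),\qquad W_n=\frac1{\sqrt2\,ns}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$

Replace the $\xi_i$, one at a time, by independent centered Gaussian vectors $g_i$ with covariance $C$. We have
$$\mathbf E\langle\xi_1,\xi_2\rangle^4\le256s^2,\qquad \mathbf E\langle\xi_1,g_2\rangle^4=3\mathbf E\langle\xi_1,C\xi_1\rangle^2\le48s^2,\qquad \mathbf E\langle g_1,g_2\rangle^4\le9s^4\le 9s^2 .$$
Let $\eta$ be $\xi_i$ or $g_i$, and let $S_i$ be the sum of the other $n-1$ vectors present at step $i$. Given $\eta$, the variable $\langle\eta,S_i\rangle$ is a sum of independent centered terms. Its second moment is $(n-1)s^2$ and its fourth moment is $O(n^2s^2)$. Its third absolute moment is thus $O(n^{3/2}s^2)$.

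The statistic depends on $\eta$ only through the additive term $\sqrt2\langle\eta,S_i\rangle/(ns)$. The first two moments of this term, given the other vectors, are the same for both choices of $\eta$. By Taylor's formula, the $n$ replacements change $\mathbf E\,e^{\mathrm itW_n}$ by $O(|t|^3/(s\sqrt n))$, which tends to zero. After the replacements, $W_n$ has become
$$Q^{(n)}-\frac{\sum_i(\|g_i\|^2-\operatorname{tr}C)}{\sqrt2\,ns},\qquad Q^{(n)}=\frac{\sum_l\gamma_l(Z_l^2-1)}{\sqrt2\,s}. \tag{6}$$
The subtracted term has variance $1/n$, and $Q^{(n)}\in\mathcal Q(\rho)$. By Lemma 6 in the appendix, we may assume that $\rho\to\rho_\infty\in[1,\infty]$ and that $Q^{(n)}$ converges in law to some $Q$. Here $Q\in\mathcal Q(\rho_\infty)$ if $\rho_\infty<\infty$, and $Q=Z$ otherwise.

We turn to the estimates. Put $s_X=\|C_X\|_{HS}\ge s$. The statistic $U_n^X$ is a U-statistic of order four, with mean $s_X^2$ and a kernel taking values in $[0,4]$. Its variance is therefore at most $16s_X^2/n$, so $U_n^X/s_X^2\to1$ in probability. Also
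$$\|\hat C_X-C_X\|_{HS}=O_P(n^{-1/2})=o_P(s_X).$$
The same holds for $Y$. Hence $\hat s_n/s\to1$ and $\hat\rho_n\to\rho_\infty$ in probability.

If $\rho_\infty<\infty$, then $\lfloor\hat\rho_n\rfloor\le\lfloor\rho_\infty\rfloor$ with probability tending to one. The upper limit of the Type I error is then at most $\mathbf P\{Q>c_\alpha(\rho_\infty)\}$, which is at most α by Corollary 2. If $\rho_\infty=\infty$, then $c_\alpha(\hat\rho_n)\to z_\alpha$ in probability. The upper limit is again at most α, and the error tends to α if $s/\varepsilon_n\to\infty$.

Finally, under an alternative and for fixed characteristic kernels, $U_n$ converges a.s. to the squared Hilbert–Schmidt norm of the cross-covariance operator. This limit is positive (see Gretton and Györfi, 2009, Section 4). Since $\hat s_n\le4$, we get $R_n\to\infty$ a.s. ■

For comparison, the mean-based threshold of Székely et al. (2007) lies $c_\alpha\operatorname{tr}C/s$ standard deviations above the mean of the limit law when $\alpha\le\alpha_*$. The factor $\operatorname{tr}C/s$ is at least one, and is unbounded.

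### 3.2 Optimality, and the Normal and Gamma approximations

Fix normalized translation invariant kernels that equal 1 at the origin and vanish at infinity. For fixed marginals with $s>0$, the preceding proof shows that $R_n$ converges in law under $\mathcal H_0$ to the variable $Q^{(n)}$ in (6), which no longer depends on $n$.

The Normal approximation compares $R_n$ with $z_\alpha$. The Gamma approximation (Kankainen, 1995; Gretton et al., 2008) matches the mean and variance of $\sum\gamma_lZ_l^2$. Asymptotically, it compares $R_n$ with the standardized upper α-quantile of the Gamma law with shape $(\operatorname{tr}C)^2/(2s^2)$.

**Proposition 5** *For these kernels and any $c>1$,*
$$\sup_{\mu_1,\mu_2}\ \lim_{n\to\infty}\mathbf P\{R_n>c\}=M_1(c).$$
*Hence no constant below $c_\alpha$ gives asymptotic level α for all marginals. The worst limiting Type I error is $M_1(z_\alpha)$ for the Normal approximation, and at least $M_1(z_\alpha)$ for the Gamma approximation.*

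**Proof** The upper bound holds because the limit law is in $\mathcal Q(1)$. For the lower bound, fix $k$ and a small $\delta>0$. Let $Y$ be uniform on two distant points, so that $C_Y$ has rank one. Let $X$ take $k$ values with probability $\delta$ each, and $\lceil\delta^{-3}\rceil$ further values with equal probabilities. Call this probability vector $\pi$.

As the values of $X$ move apart, their Gram matrix tends to the identity. The nonzero eigenvalues of $C_X$ then tend to those of $\operatorname{diag}(\pi)-\pi\pi^\top$. This matrix differs from $\delta$ times a projection of rank $k$ by $O(\delta^{3/2})$ in Frobenius norm, and its trace is $1-O(\delta^2)$.

Letting $\delta\to0$, the limit law of $R_n$ tends to that of $G_k$. At the same time the fitted Gamma shape tends to infinity, so the Gamma threshold tends to $z_\alpha$. It remains to maximize over $k$ and apply Theorem 1(i). ■

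The Gamma approximation thus fails when a few eigenvalues carry the variance while many small ones carry the mean. A few small, tight clusters in an otherwise diffuse sample produce this situation.

## 4. Numerical results

Table 1 evaluates the formulas above. All entries are values of χ² or normal tails and quantiles, and no simulation is involved.

| α | $z_\alpha$ | $c_\alpha$ | maximizing $k$ in $c_\alpha$ | $M_1(z_\alpha)$ |
|---|---|---|---|---|
| 0.10 | 1.282 | 1.341 | 7 | 0.108 |
| 0.05 | 1.645 | 2.009 | 1 | 0.071 |
| 0.01 | 2.326 | 3.984 | 1 | 0.038 |
| 0.001 | 3.090 | 6.949 | 1 | 0.020 |

Table 1: The optimal distribution-free threshold $c_\alpha$, and the Type I error $M_1(z_\alpha)$ that both the Normal and the Gamma approximation can approach.

At the 5% level, validity for all distributions costs an increase of 22% over the normal threshold. Test (5) removes this cost asymptotically when $\rho\to\infty$. At smaller levels, such as those used in multiple testing, the two approximations can be far from valid: a nominal level of 0.001 can be exceeded twentyfold.

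## 5. Conclusion

We have found the worst-case upper tail of a Gaussian quadratic form at every point above its mean, given its variance and a bound on its largest eigenvalue. This gives a distribution-free asymptotic threshold for the studentized kernel independence statistic. The threshold holds uniformly over distributions, dimensions and bandwidths, and cannot be lowered even for one fixed Gaussian kernel. The same result shows how the Gamma approximation can fail.

Several questions remain. Theorem 4 is asymptotic, and the best threshold at a given sample size is not determined here. Theorem 1 does not give the exact two-sided tail, and does not cover noncentral forms, which arise under local alternatives. It would also be useful to solve the extremal problem with the skewness prescribed, since this would give guarantees for three-moment approximations.

## Appendix A. Proof of Theorem 1

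We show that the supremum is attained, derive a differential equation at a maximizer, and count the zeros of its solution. This leaves one unwanted family, with two distinct weights, which is removed by computing the second variation. Throughout, $r\ge1/2$, $\rho\geq1$ and $x>0$ are fixed, and $T=\mathbf P\{Q>x\}$.

### A.1 Existence and smoothness

The following closure property goes back to Sevastyanov; see Herry et al. (2024) for its history.

**Lemma 6** *Every sequence in $\mathcal Q(1)$ has a subsequence converging in law to a variable of the form (2), whose variance and suitably ordered weights are the limits of those along the subsequence.*

**Proof** Order the weights by decreasing absolute value, so that $|\lambda_i|\le(ri)^{-1/2}$. Choose a subsequence along which the variance $V$ and every weight converge. For imaginary $z$,
$$\log\mathbf E\,e^{zQ}=\frac{Vz^2}2+r\sum_i\Big(-\log(1-\lambda_iz)-\lambda_iz-\frac{\lambda_i^2z^2}2\Big).$$
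The $i$th term is $O(i^{-3/2})$ uniformly along the sequence, so we may pass to the limit termwise. The limit has the form (2), with $\sigma^2=V-r\sum\lambda_i^2\ge0$. ■

No law in $\mathcal Q(\rho)$ has an atom at $x$, so a maximizer exists. It satisfies $0<T<1$, because $Z\in\mathcal Q(\rho)$ and $\mathbf EQ=0$.

When $\sigma=0$ and only finitely many weights are nonzero, put
$$y=x+r\sum_i\lambda_i,\qquad\text{so that}\qquad T=\mathbf P\Big\{\sum_i\lambda_i\Gamma_i>y\Big\}.$$
We call $Q$ *singular* if it is of this kind and $y=0$, and *regular* otherwise.

Let $E_1,E_2,\dots$ be further independent standard exponential variables. If $Q$ is regular, then $\mathbf P\{Q+\sum_{j\le J}t_jE_j>x'\}$ is jointly $C^\infty$ in the following variables: $x'$ near $x$, all $t\in\mathbb R^J$, any finitely many weights near their given values (zero included), and $\sigma$ if $\sigma>0$.

To see this, suppose first that $\sigma>0$ or that infinitely many weights are nonzero. The characteristic function then decays faster than any power, and Fourier inversion applies. In the remaining case, write $\sum\lambda_i\Gamma_i+\sum t_jE_j=RB$, where $R$ is the sum of the finitely many Gamma and exponential variables involved. Then $B$ is independent of $R$, and is linear in $(\lambda,t)$ with coefficients in $[0,1]$. The function $h(z)=\mathbf P\{Rz>1\}$ is $C^\infty$ on $\mathbb R$. The probability equals $\mathbf Eh(B/y)$ for $y>0$ and $1-\mathbf Eh(B/y)$ for $y<0$, which proves the claim.

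**Lemma 7** *A singular maximizer has weights of both signs, and its characteristic function is integrable.*

**Proof** Some weight is negative because $y=0$, and some weight is positive because $T>0$. With $j$ nonzero weights, the characteristic function decays with exponent $jr$. It is therefore integrable unless $r=1/2$ and there are exactly two nonzero weights, $a>0>b$.

In that case, replacing $a$ by $a-\epsilon$ is feasible and changes $T$ to
$$\mathbf P\{Y_\epsilon>0\}+\mathbf P\{-\epsilon/2<Y_\epsilon\le0\},\qquad Y_\epsilon=(a-\epsilon)\Gamma_1+b\Gamma_2 .$$
The first term is $T+O(\epsilon)$. For small $z>0$, the density of $Y_\epsilon$ at $-z$ is at least a positive constant times $\int_0^1(w(w+z))^{-1/2}dw\ge\ln(1/z)$. The second term is thus at least a positive constant times $\epsilon\ln(1/\epsilon)$, contradicting maximality. ■

### A.2 A differential equation

Let $0<T<1$, and let $Q$ be regular, or singular with an integrable characteristic function. Its density $f$ is continuous near $x$. Also $f(x)>0$. Indeed, one summand of $Q$ has a positive continuous density on the interior of its support. Since $0<T<1$, the difference between $x$ and the sum of the other summands lies in that interior with positive probability.

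Let $D=-d/dx$, and let $A_\lambda$ be convolution with the law of $\lambda E_1$. These operators multiply the transform $\int e^{zx}f(x)\,dx$, $z\in\mathrm i\mathbb R$, by $z$ and by $(1-\lambda z)^{-1}$. Hence
$$A_\lambda=\mathrm{Id}+\lambda DA_\lambda,\qquad A_\lambda-A_t=(\lambda-t)DA_\lambda A_t .$$
Define $\Psi(\lambda)=(DA_\lambda f)(x)$. Its divided differences, with repeated arguments allowed, are
$$\Psi[t_0,\dots,t_j]=(D^{j+1}A_{t_0}\cdots A_{t_j}f)(x). \tag{7}$$

We derive identities from transforms, so they hold first in the sense of distributions. For regular $Q$ they hold pointwise at $x$ by Section A.1, and $\Psi$ is smooth on $\mathbb R$. For singular $Q$ we use only nonzero arguments and vary only nonzero weights. The operator $DA_\lambda$ then has a bounded multiplier, so Fourier inversion applies, and $\Psi$ is smooth on $\mathbb R\setminus\{0\}$.

The derivative of $\log\mathbf Ee^{zQ}$ in $\lambda_i$ is $r\lambda_iz^2/(1-\lambda_iz)$, and its derivative in $\sigma^2$ is $z^2/2$. Therefore
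$$\frac{\partial T}{\partial\lambda_i}=r\lambda_i\Psi(\lambda_i),\qquad \frac{\partial T}{\partial(\sigma^2)}=\frac{\Psi(0)}2\quad(\sigma>0). \tag{8}$$
In other words, the derivative of $T$ in the variance of a component with weight $\lambda$ is $\Psi(\lambda)/2$, where the normal component is assigned weight zero. We record these variances in the measure
$$\omega=\sigma^2\delta_0+r\sum_i\lambda_i^2\delta_{\lambda_i},$$
whose total mass is $V=\operatorname{var}Q$.

Call $Q$ *stationary* if there is $\kappa\ge0$ such that $\kappa(1-V)=0$, $\Psi=\kappa$ at every atom of $\omega$ other than $\Lambda$, and
$$c:=\omega\{\Lambda\}\,(\Psi(\Lambda)-\kappa)\ge0 .$$
A maximizer is stationary by (8). Indeed, any component can lose variance. Any component with weight other than $\Lambda$ can gain variance, freely if $V<1$ and at the expense of another component if $V=1$. If $\omega=\delta_\Lambda$, we choose $\kappa=\Psi(\Lambda)$. Thus, when $V=1$, some atom always has $\Psi=\kappa$.

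For stationary $Q$, put
$$u=\Psi-\kappa,\qquad S(\lambda)=\int\frac{\omega(dt)}{\lambda-t},\qquad g(\lambda)=\kappa(\tau-2\lambda)-\frac cx-\frac c{\Lambda-\lambda}.$$
Let $I=(-\infty,\Lambda)$ if $c>0$. If $c=0$, let $I=\mathbb R$ and omit the terms containing $c$.

**Proposition 8** *If $Q$ is stationary, then $g'<0$ on $I$. At every nonzero $\lambda\in I$ that is not an atom of $\omega$,*
$$\lambda^2u'(\lambda)+\big(2\lambda-x+S(\lambda)\big)u(\lambda)=g(\lambda). \tag{9}$$
*At every nonzero $\lambda\in I$ with $u(\lambda)=0$, whether an atom or not,*
$$\big(\lambda^2+\omega\{\lambda\}\big)u'(\lambda)=g(\lambda). \tag{10}$$

**Proof** The derivative of $\log\mathbf Ee^{zQ}$ in $z$ is $\int z(1-tz)^{-1}\omega(dt)$. Hence
$$xf(x)=\int\Psi\,d\omega=\kappa+c. \tag{11}$$
In particular $\kappa+c>0$, which gives $g'<0$.

The same computation for $Q+\lambda E_1$, whose density is $A_\lambda f$, gives
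$$x(A_\lambda f)(x)=\lambda(A_\lambda^2f)(x)+\int(DA_tA_\lambda f)(x)\,\omega(dt).$$
Substitute $A_\lambda=\mathrm{Id}+\lambda DA_\lambda$, use (7), subtract (11), and divide by $\lambda$. The result is
$$x\Psi(\lambda)=f(x)+2\lambda\Psi(\lambda)+\lambda^2\Psi'(\lambda)+\int\Psi[\lambda,t]\,\omega(dt).$$
By stationarity, the integral equals $u(\lambda)S(\lambda)+c/(\Lambda-\lambda)$ if $\lambda$ is not an atom. It equals $\omega\{\lambda\}u'(\lambda)+c/(\Lambda-\lambda)$ if $u(\lambda)=0$. Inserting $\Psi=u+\kappa$ and $f(x)=(\kappa+c)/x$ yields (9) and (10). ■

If $Q$ is regular, with $\sigma=0$ and finitely many nonzero weights, then $S(0)=-r\sum\lambda_i$. Letting $\lambda\to0$ in (9) gives
$$-y\,u(0)=g(0). \tag{12}$$

### A.3 The weights of a regular maximizer

Let $Q$ be a regular maximizer. We need two further perturbations.

First, introduce a new small weight $\epsilon$ of either sign. If $V=1$, take its variance $r\epsilon^2$ from a component at which $\Psi=\kappa$. The new component is centered, so the perturbation changes the function $\Psi$ by $O(\epsilon^2)$. By (8), the change in $T$ is
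$$r\Big(\frac{u(0)}2\epsilon^2+\frac{u'(0)}3\epsilon^3\Big)+O(\epsilon^4).$$
Consequently,
$$u(0)<0\qquad\text{or}\qquad u(0)=u'(0)=0. \tag{13}$$

Second, suppose that a weight $\lambda\notin\{0,\Lambda\}$ occurs twice, and move variance $\epsilon$ from one copy to the other. The two weights then differ by $\epsilon/(r\lambda)+o(\epsilon)$, so (8) gives $dT/d\epsilon=\epsilon u'(\lambda)/(2r\lambda)+o(\epsilon)$. Hence
$$u'(\lambda)/\lambda\le0\qquad\text{for every repeated weight }\lambda\notin\{0,\Lambda\}. \tag{14}$$

**Lemma 9** *Only finitely many weights are nonzero, and one of the following holds.*

*(a) $c=0$, and $u$ has exactly one zero. This zero is double and is the root of $g$.*

*(b) All zeros of $u$ in $I$ are simple and nonzero, and $u'$ has the sign of $g$ at each of them. There are at most two, and if there are two, then $u>0$ between them.*

**Proof** The origin and the root of $g$, if there is one, divide $I$ into at most three open intervals. By (10), all zeros in one such interval are simple and have derivatives of the same sign. Each interval therefore contains at most one zero. Every nonzero weight other than $\Lambda$ is a zero of $u$, and $\sum\lambda_i^2<\infty$, so there are finitely many nonzero weights.

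By (13), the origin is not a simple zero. Thus $u'$ has the sign of $g$ at every simple zero. Suppose that all zeros are simple. The signs of $u'$ at consecutive zeros alternate, while $g$ is decreasing. This gives (b).

Suppose instead that $\lambda_0\in I$ is a multiple zero, possibly the origin. Near $\lambda_0$, the function $S$ is $\omega\{\lambda_0\}/(\lambda-\lambda_0)$ plus a smooth term. Expanding (9) to first order gives
$$g(\lambda_0)=0,\qquad \big(\lambda_0^2+\tfrac12\omega\{\lambda_0\}\big)u''(\lambda_0)=g'(\lambda_0)<0 .$$
Thus $u<0$ on both sides of $\lambda_0$ nearby, and any other zero is simple. The next zero to the right would have $u'>0$ and $g<0$. The next zero to the left would have $u'<0$ and $g>0$. Neither can exist, so $u<0$ on $I\setminus\{\lambda_0\}$. By continuity $u(\Lambda)\le0$, and hence $c=0$. This is (a). ■

**Proposition 10** *A regular maximizer has variance one and is one of the following.*

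1. *$Z$, with $x=1$.*
2. *$Q_\rho$, or $G_k$ with $\rho<k\le4/(r\tau^2)$, in both cases with $x>1$.*
3. *$-G_k$ with $k\le\max\{1,4/(r\tau^2)\}$, with $x<1$.*
4. *A variable with $\sigma=0$ whose nonzero weights are $a$, taken $k\ge1$ times, and $b$, taken once, where $ab>0$, $|a|>|b|$ and $\Psi(a)=\Psi(b)$.*

**Proof** Suppose that $u(0)=0$. By (13) and Lemma 9, the origin is the only zero, $c=0$ and $g(0)=0$. Then $\kappa>0$ by (11), so $V=1$ and $\tau=0$. This is case 1. From now on $u(0)<0$, and therefore $\sigma=0$.

Suppose that $c>0$, so that $u(\Lambda)>0$. By Lemma 9(b), $u$ has exactly one zero $b$ in $I$, with $0<b<\Lambda$ and $u'(b)>0$. From $g(b)>0$ we get $\kappa>0$ and $\tau>0$, so $V=1$ and $x>1$. By (14), $b$ occurs at most once among the weights. All other nonzero weights equal $\Lambda$, so $Q=Q_\rho$.

Suppose that $c=0$. Then $\kappa>0$, $V=1$, and all nonzero weights are zeros of $u$. By Lemma 9 they take at most two values. These have the same sign, because $u(0)<0$. The number $y$ has this sign too: this is clear for positive weights, and follows from $T>0$ for negative weights. By (12), $\kappa\tau=-yu(0)$, so $\tau$ is nonzero and also has the sign of the weights.

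If there are two values, let $b$ be the one nearer the origin. Since $u$ is positive between them, $u'(b)/b>0$. By (14), $b$ occurs once, and we are in case 4.

If there is a single value $a$, taken $k$ times, then $kra^2=1$ and $Q=\pm G_k$. When $a=\Lambda$, this is $Q_\rho$. When $0<a<\Lambda$, we have $k>\rho\geq1$. Finally, when $a\ne\Lambda$ and $k\ge2$, equations (10) and (14) give $(\tau-2a)/a\le0$. Thus $|a|\ge|\tau|/2$, that is, $k\le4/(r\tau^2)$. ■

### A.4 Two distinct weights

**Proposition 11** *Case 4 of Proposition 10 does not occur.*

**Proof** Put $p=kr$ and $q=r$. Keeping the signs and multiplicities fixed, let the weights vary according to
$$qb^2=v,\qquad pa^2=1-v,\qquad v_0\le v\le v_1:=\frac q{p+q}.$$
Here $v_0$ corresponds to the supposed maximizer, and $a=b$ at $v_1$. This path stays in $\mathcal Q(\rho)$.

Write $m=pa+qb$ and $w=pa^3+qb^3$, so that $y=x+m$. With a dot denoting $d/dv$,
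$$\dot a=-\frac1{2pa},\qquad \dot b=\frac1{2qb},\qquad \dot m=\frac{a-b}{2ab},\qquad \dot w=-\frac32(a-b). \tag{15}$$
Thus $|m|$ increases, and $y$ keeps the sign of the weights. Every point of the path is regular and has $0<T<1$. By (8),
$$\dot T=\tfrac12\big(\Psi(b)-\Psi(a)\big),$$
where $\Psi$ now depends on $v$. In particular, $\dot T$ vanishes at both endpoints.

We compute $\ddot T$ at an arbitrary critical point of $T$ on the path. Since $\dot f=\frac12D^2(A_b-A_a)f$, formula (7) gives
$$4\ddot T=\frac{\Psi'(a)}{pa}+\frac{\Psi'(b)}{qb}+\Psi[a,a,0]-2\Psi[a,b,0]+\Psi[b,b,0]. \tag{16}$$
A critical point is stationary, with $c=0$ and $\kappa=xf(x)>0$. Suppose first that $v<v_1$. Using $u(a)=u(b)=0$, we rewrite (16) as
$$4\ddot T=\Big(1+\frac1p\Big)\frac{u'(a)}a+\Big(1+\frac1q\Big)\frac{u'(b)}b+u(0)\Big(\frac1a-\frac1b\Big)^2 .$$
By (10) and (12),
$$u'(a)=\frac{\kappa(\tau-2a)}{(p+1)a^2},\qquad u'(b)=\frac{\kappa(\tau-2b)}{(q+1)b^2},\qquad u(0)=-\frac{\kappa\tau}y .$$
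Substitute these values, and use $pa^2+qb^2=1$ and $mw-1=pq\,ab(a-b)^2$. We obtain
$$\frac{4pq\,a^2b^2}{\kappa}\,\ddot T=\tau\Big(\frac w{ab}-\frac{pq(a-b)^2}y\Big)-2=\frac{H}{aby},$$
where
$$H=\tau(1+xw)-2aby .$$

At $v_1$ we have $m=1/a$ and $w=a$, so $H/(aby)=(\tau-2a)/a$. On the other hand, (10) and (16) give there
$$4\ddot T=\Big(\frac1p+\frac1q\Big)\frac{\kappa(\tau-2a)}{a(a^2+1)}.$$
Hence *at every critical point in $[v_0,v_1]$, the sign of $\ddot T$ is that of $H\operatorname{sgn}y$.*

We next show that $H\operatorname{sgn}y$ is strictly decreasing along the whole path. From (15) and $x\tau=x^2-1$,
$$\dot H\operatorname{sgn}y=\frac{1-3x^2}2\,|a-b|-ab\,|y|\Big(\frac1{qb^2}-\frac1{pa^2}\Big).$$
For $v<v_1$, the inequalities $p\ge q$ and $q|a|\le|m|$ imply
$$ab\Big(\frac1{qb^2}-\frac1{pa^2}\Big)\ge\frac{|a-b|}q\Big(\frac1{|a|}+\frac1{|b|}\Big)>\frac{2|a-b|}{|m|}.$$
Since $|y|\ge|m|-x$, it follows that
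$$\dot H\operatorname{sgn}y<|a-b|\Big(\frac{2x}{|m|}-\frac32(1+x^2)\Big)<0 .$$
The last step uses $2x\le1+x^2$ and $m^2\ge p^2a^2+q^2b^2\ge r>4/9$.

At the maximizer $v_0$ we have $\dot T=0$ and $\ddot T\le0$, so $H\operatorname{sgn}y\le0$ there. Consequently $\ddot T<0$ at every critical point in $(v_0,v_1]$. But $T$ attains its minimum over $[v_0,v_1]$ at some point of $(v_0,v_1]$. That point is critical, even if it is $v_1$, and so $\ddot T\ge0$ there. This is a contradiction. ■

### A.5 Completion of the proof

We first show that singular maximizers occur for at most countably many $x$. Let $Q$ be one. By Lemma 7 and dominated convergence, as $\lambda\to0$,
$$\lambda\Psi(\lambda)=((A_\lambda-\mathrm{Id})f)(x)\to0,\qquad \lambda^2\Psi'(\lambda)=((A_\lambda-\mathrm{Id})^2f)(x)\to0 .$$
Also $S(\lambda)-x=-y+O(\lambda)=O(\lambda)$. Equation (9) therefore gives $g(0)=0$. If $c=0$, this means that $x=1$.

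If $c>0$, it forces $\kappa>0$, and so $V=1$. On $(0,\Lambda)$ we have $g<0$, while $u(\Lambda)>0$. By (10), $u$ has no zero in this interval, since the largest such zero would have $u'\ge0$. On $(-\infty,0)$ we have $g>0$, so $u$ has at most one zero there. The nonzero weights thus consist of $j$ copies of $\Lambda$ and $j'$ copies of one negative number $b$. The integers $j,j'$ determine $b$ through $V=1$, and then determine $x$ through $y=0$. This proves the claim.

For all $x\ne1$ outside a countable set, statements (i) and (iii) now follow from Propositions 10 and 11, since all the listed variables belong to $\mathcal Q(\rho)$.

For any other $x\ne1$, choose nonexceptional points $x_j\uparrow x$. The lists of candidates at these points are eventually contained in one finite set. Along a subsequence, a single candidate $Q$ is therefore a maximizer at every $x_j$. It is also on the list at $x$, since the upper bound on $k$ is a closed condition. Moreover,
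$$M_\rho(x)\le\lim_jM_\rho(x_j)=\lim_j\mathbf P\{Q>x_j\}=\mathbf P\{Q>x\}.$$
This proves (i) and (iii). For the last assertion of (i), note that $x\ge\Lambda+\sqrt{1+\Lambda^2}$ is equivalent to $\tau\ge2\Lambda$, in which case the range of $k$ is empty.

Finally, let $x_j\uparrow1$. By (iii), there are maximizers at $x_j$ of the form $-G_{k_j}$. A subsequence converges in law to $Z$ or to some $-G_k$. The limit has a continuous distribution function, so the distribution functions converge uniformly, and the limit is a maximizer at $x=1$. It does not have weights of both signs, so it is regular by Lemma 7. By Propositions 10 and 11 it must be $Z$. This proves (ii). ■
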